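\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\V}{\mathcal V}
\newcommand{\LV}{\mathsf L\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\Uz}{\mathcal U_{0,T}}
\newcommand{\Xz}{\mathcal X_{0,T}}
\newcommand{\Xo}{\mathcal X_{1,T}}
\newcommand{\bXz}{\bar{\mathcal X}_{0,T}}
\newcommand{\bXo}{\bar{\mathcal X}_{1,T}}

\begin{document}

\title{Certifying Reduced-Order Models from Data by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{simulation function} certifies that a control system can follow its reduced-order model within a known error. Samari, Nejati, and Lavaei showed how to obtain such a certificate for an unknown continuous-time linear system from two noise-free records of inputs, states, and state derivatives. Their theorem requires state records of full row rank, feasibility of three matrix conditions, and admissibility of the resulting control input. Its proof first reconstructs the system matrices and then carries out a model-based Lyapunov computation. We give a short proof, with the same constants, that omits the reconstruction. We write the current state and input as a \emph{linear combination of the recorded samples}, read off the velocity by superposition, and complete a square. The argument uses no auxiliary lemma, and it does not need the rank condition on the feedback gain that is implicit in the original proof.
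\end{abstract}

\maketitle

\section{Introduction}
Formal controller synthesis becomes expensive quickly as the state dimension grows. A common remedy is to design the controller for a reduced-order model (ROM) and pass it to the plant through an \emph{interface map}. This is justified by a \emph{simulation function} (SF), a Lyapunov-type certificate that bounds the distance between the two outputs \cite{GP09}.

When the plant is unknown, the certificate has to come from measurements. Samari, Nejati, and Lavaei \cite[Theorem 3.4]{SNL25} achieved this for continuous-time linear systems using one forced and one unforced experiment. Their hypotheses involve only data, but their proof goes through the model. It recovers the state matrix, then the closed-loop matrix, then the input matrix, and substitutes the results into the derivative of the SF.

\textbf{Primary contribution.} We prove their theorem without these three steps. The setting is theirs: the data are exact, both state records have full row rank, and the input set must admit the values of the interface map. The proof rests on one explicit choice of weights, given in \eqref{weights}, with which the recorded samples add up to the current state and input. The recorded derivatives then add up to the current velocity, and the hypotheses apply to this sum as they stand. Since we never solve for the input matrix, the feedback gain need not have a right inverse.

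\textbf{Related literature.} Earlier work relevant to the proof falls into three groups. The first is model-based. The form of the certificate, the interface map, and the Sylvester-type equation linking the two systems are due to Girard and Pappas \cite{GP09}; see also \cite[Theorems 2 and 3]{KWL20}. The squared certificate, with the cross term estimated by Young's inequality, appears in \cite{ZA18}.

The second group concerns direct data-driven control. Representing the behavior of a linear system by combinations of recorded samples goes back to Willems et al.\ \cite{WRMD05}. Data-based Lyapunov inequalities such as \eqref{c3} come from De Persis and Tesi \cite{DT20}, and van Waarde et al.\ \cite{WETC20} showed that data may suffice for control without determining the system. Mao et al.\ \cite{MWMS25} solve Sylvester equations directly from samples.

The third group consists of the successors of \cite{SNL25}, which treat nonlinear systems \cite{SSJL25} and disturbed discrete-time systems \cite{SSJL26} from one noisy experiment. They avoid identification by imposing different conditions, and they obtain different constants. The closest to our argument is \cite[Theorem 3.3]{SSJL26}, where the feedforward terms are combinations of samples and the feedback term is handled by the S-procedure. The superposition principle is therefore not ours. What we add is the observation that the conditions of \cite{SNL25}, unchanged, already supply weights for the whole state-input pair.

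\textbf{Organization.} Section \ref{sec:problem} fixes the definitions. Section \ref{sec:main} states and proves the theorem and compares the proof with the earlier ones. Section \ref{sec:examples} gives two small examples, and Section \ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

\subsection{Notation}
We write $\I_n$ for the identity matrix and $\Vert\cdot\Vert$ for the Euclidean norm and its induced matrix norm. The symbols $\succ$ and $\preceq$ refer to the usual order on symmetric matrices. If $P\succ0$, then $\sqrt P$ is its symmetric positive definite square root and $\lambda_{\min}(P)$ is its least eigenvalue. The Moore--Penrose inverse of $M$ is $M^\dagger$. When $M$ has full row rank, this is the right pseudoinverse used in \cite{SNL25}, and $MM^\dagger$ is the identity.

\subsection{Original Systems and Reduced-Order Models}
The two systems to be compared are as follows.

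\begin{definition}
The original system $\Sigma$ and a ROM $\hat\Sigma$ are
\begin{equation}\label{systems}
\Sigma:\begin{cases}\dot x=Ax+Bu,\\ y=x,\end{cases}
\qquad
\hat\Sigma:\begin{cases}\dot{\hat x}=\hat A\hat x+\hat B\hat u,\\ \hat y=\hat C\hat x,\end{cases}
\end{equation}
with $x\in X\subseteq\R^n$, $u\in U\subseteq\R^m$, $\hat x\in\hat X\subseteq\R^{\hat n}$, $\hat u\in\hat U\subseteq\R^{\hat m}$, and $\hat y\in\R^n$. The matrices $A,B$ are unknown, while $\hat A,\hat B,\hat C$ are to be designed.
\end{definition}

\subsection{Simulation Functions}
For a differentiable function $\V(x,\hat x)$ and inputs $u,\hat u$, let
\[
\LV=\partial_x\V\,(Ax+Bu)+\partial_{\hat x}\V\,(\hat A\hat x+\hat B\hat u).
\]

\begin{definition}\label{def:SF}
The function $\V$ is an SF from $\hat\Sigma$ to $\Sigma$, with constants $\alpha,\kappa>0$ and $\rho\ge0$, if for all $x\in X$ and $\hat x\in\hat X$,
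\begin{subequations}
\begin{equation}\label{sf1}
\alpha\Vert y-\hat y\Vert^2\le\V(x,\hat x),
\end{equation}
and, for every $\hat u\in\hat U$, some $u\in U$ satisfies
\begin{equation}\label{sf2}
\LV\le-\kappa\V(x,\hat x)+\rho\Vert\hat u\Vert^2.
\end{equation}
\end{subequations}
A rule that assigns such a $u$ to each $(x,\hat x,\hat u)$ is an interface map.
\end{definition}

We allow $\rho=0$ because the formula for $\rho$ in \cite{SNL25} can vanish. In that case every positive $\rho$ works as well.

\begin{remark}
Along trajectories that are coupled by an interface map and remain in $X\times\hat X$, integrating \eqref{sf2} and applying \eqref{sf1} gives
\[
\Vert y(t)-\hat y(t)\Vert^2\le\frac{\exp(-\kappa t)}{\alpha}\,\V(x(0),\hat x(0))+\frac{\rho}{\alpha\kappa}\sup_{0\le s\le t}\Vert\hat u(s)\Vert^2;
\]
compare \cite[Theorem 1]{SSJL25}. This bound is the reason for seeking an SF, but it is not used below.
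\end{remark}

\begin{problem}\label{problem}
Starting from the data-dependent conditions of \cite{SNL25}, establish \eqref{sf1} and \eqref{sf2} without reconstructing the matrices of $\Sigma$.
\end{problem}

\section{Data-driven design of ROM and SF}\label{sec:main}
A first experiment on $\Sigma$, sampled at times $t_1,\dots,t_T$, provides
\[
\Uz=[u(t_1)\ \cdots\ u(t_T)],\quad
\Xz=[x(t_1)\ \cdots\ x(t_T)],\quad
\Xo=[\dot x(t_1)\ \cdots\ \dot x(t_T)].
\]
A second experiment, with zero input, provides $\bXz$ and $\bXo$ in the same way. The data are exact, so
\begin{equation}\label{data}
\Xo=A\Xz+B\,\Uz,\qquad \bXo=A\bXz.
\end{equation}
As in \cite{SNL25}, we assume that both state records have full row rank, and we let $Q,\bar Q\in\R^{T\times n}$ be any matrices with
\begin{equation}\label{inverses}
\Xz Q=\I_n,\qquad \bXz\bar Q=\I_n.
\end{equation}
We use the abbreviation
\[
\BB:=(\Xo Q-\bXo\bar Q)(\Uz Q)^\dagger.
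\]
The following statement contains \cite[Theorem 3.4]{SNL25}, and its proof solves Problem \ref{problem}.

\begin{theorem}\label{thm:main}
Assume \eqref{data} and \eqref{inverses}. Suppose that $\HH\in\R^{T\times n}$, $\hat A\in\R^{\hat n\times\hat n}$, $\Xi\in\R^{m\times\hat n}$, $\Theta\in\R^{n\times\hat n}$, and $\hat\kappa>0$ satisfy
\begin{subequations}\label{conditions}
\begin{align}
&\Xz\HH=P^{-1}\quad\text{for some }P\succ0,\label{c1}\\
&\bXo\bar Q\Theta=\Theta\hat A-\BB\,\Xi,\label{c2}\\
&\HH^\top\Xo^\top+\Xo\HH\preceq-\hat\kappa\,\Xz\HH.\label{c3}
\end{align}
\end{subequations}
Set $\hat C=\Theta$, and take any $\hat B\in\R^{\hat n\times\hat m}$, $\Psi\in\R^{m\times\hat m}$, and $0<\varepsilon<\hat\kappa$. Assume that the map
\begin{equation}\label{interface}
u=\Uz\HH P(x-\Theta\hat x)+(\Uz Q)(\Uz Q)^\dagger(\Xi\hat x+\Psi\hat u)
\end{equation}
sends $X\times\hat X\times\hat U$ into $U$, as it does when $U=\R^m$. Then
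\[
\V(x,\hat x)=(x-\Theta\hat x)^\top P(x-\Theta\hat x)
\]
is an SF from $\hat\Sigma$ to $\Sigma$, with interface map \eqref{interface} and constants
\[
\alpha=\lambda_{\min}(P),\qquad \kappa=\hat\kappa-\varepsilon,\qquad
\rho=\frac1\varepsilon\big\Vert\sqrt P\,(\BB\Psi-\Theta\hat B)\big\Vert^2.
\]
If $Q=\HH P$ and $F:=\Uz Q$ has full row rank, as in \cite{SNL25}, then \eqref{interface} reads
\begin{equation}\label{original}
u=F(x-\Theta\hat x)+\Xi\hat x+\Psi\hat u.
\end{equation}
\end{theorem}

\begin{proof}
Put $e=x-\Theta\hat x=y-\hat y$ and $p=Pe$. Then $\V=e^\top Pe\ge\lambda_{\min}(P)\Vert e\Vert^2$, which is \eqref{sf1}.

Let $v=(\Uz Q)^\dagger(\Xi\hat x+\Psi\hat u)$, and give the samples of the two experiments the weights
\begin{equation}\label{weights}
g=\HH p+Qv,\qquad \bar g=\bar Q(\Theta\hat x-v).
\end{equation}
By \eqref{inverses} and \eqref{c1}, $\Xz g+\bXz\bar g=(e+v)+(\Theta\hat x-v)=x$. By \eqref{interface}, $\Uz g=u$. Hence \eqref{data}, followed by \eqref{c2}, gives
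\begin{equation}\label{velocity}
\begin{aligned}
Ax+Bu=\Xo g+\bXo\bar g
&=\Xo\HH p+\bXo\bar Q\Theta\hat x+\BB(\Xi\hat x+\Psi\hat u)\\
&=\Xo\HH p+\Theta\hat A\hat x+\BB\Psi\hat u.
\end{aligned}
\end{equation}
Write $d=(\BB\Psi-\Theta\hat B)\hat u$. Since $\partial_x\V=2p^\top$ and $\partial_{\hat x}\V=-2p^\top\Theta$, we obtain
\begin{align*}
\LV&=2p^\top\Xo\HH p+2p^\top d\\
&\le-\hat\kappa\V+2e^\top Pd\\
&=-\kappa\V+\tfrac1\varepsilon\Vert\sqrt P\,d\Vert^2-\tfrac1\varepsilon\Vert\sqrt P\,(d-\varepsilon e)\Vert^2
\ \le\ -\kappa\V+\rho\Vert\hat u\Vert^2,
\end{align*}
where the first inequality is \eqref{c3} evaluated at $p$, with $p^\top\Xz\HH p=p^\top e=\V$. This is \eqref{sf2}. The last assertion follows from $FF^\dagger=\I_m$.
\end{proof}

\begin{remark}\label{rem:statement}
Three assumptions are implicit in \cite[Theorem 3.4]{SNL25}.
\begin{enumerate}
\item[(i)] The matrix $\Uz Q$ has full row rank, since its right pseudoinverse is taken.
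\item[(ii)] $Q=\HH P$. The proof there infers this from $\Xz Q=\Xz\HH P$, which does not suffice when $T>n$. Algorithm 1 of that paper does choose $Q$ in this way, so the method itself is unaffected.
\item[(iii)] The interface map takes its values in $U$.
\end{enumerate}
Under (i)--(iii), Theorem \ref{thm:main} gives exactly the SF, constants, ROM, and interface map of \cite{SNL25}. Without (i) and (ii), the SF and the formulas for the constants remain valid with the interface map \eqref{interface}. Subsection \ref{ex:scalar} shows that (ii) cannot simply be dropped if one insists on \eqref{original}, and that (iii) cannot simply be dropped either.
\end{remark}

\begin{remark}\label{rem:weak}
The proof uses \eqref{inverses} only to check that the weighted states add up to $x$. For arbitrary $Q$ and $\bar Q$, their sum is
\[
e+\bXz\bar Q\Theta\hat x+(\Xz Q-\bXz\bar Q)v.
\]
The theorem therefore still holds if \eqref{inverses} is replaced by $\Xz Q=\bXz\bar Q$ and $\bXz\bar Q\Theta=\Theta$. These conditions do not require the unforced record to have full row rank.
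\end{remark}

\subsection{Verification problem}
The input-free version in \cite[Section 3.1]{SNL25} is a special case of Theorem \ref{thm:main}. Use the unforced record for both experiments, and take $Q=\bar Q$ and $\hat B=0$. Then $\Uz=0$, $\BB=0$, and $u=0$, and \eqref{conditions} becomes
\[
\bXz\HH=P^{-1}\succ0,\qquad \bXo\bar Q\Theta=\Theta\hat A,\qquad
\HH^\top\bXo^\top+\bXo\HH\preceq-\hat\kappa\,\bXz\HH.
\]
Here $\rho=0$, and letting $\varepsilon\to0$ gives $\LV\le-\hat\kappa\V$.

\subsection{Limitations}
Like the original result, Theorem \ref{thm:main} concerns linear dynamics and exact measurements of the full state and its derivative. It gives a sufficient condition and does not assert that \eqref{conditions} is feasible. For noisy data we refer to \cite{SSJL25,SSJL26}.

\subsection{Discussions}
The shortest earlier route to the theorem that we know of is that of \cite[Lemma 3.2 and Theorem 3.4]{SNL25}, with the final computation condensed in the manner of \cite{GP09,KWL20}. It has six steps:
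\begin{enumerate}
\item recover $A=\bXo\bar Q$;
\item represent the closed loop as $A+BF=\Xo Q$;
\item solve for $B$ using a right inverse of $F$;
\item derive the error dynamics from the model and substitute (1)--(3);
\item use $Q=\HH P$ and a congruence to turn \eqref{c3} into a Lyapunov inequality for $A+BF$;
\item bound the cross term by the Cauchy--Schwarz and Young inequalities.
\end{enumerate}
In the proof above, steps (1)--(3) are absent and step (4) is the superposition \eqref{velocity}. Each part of the weights has one job. The term $\HH p$ reproduces the error together with its feedback input. The term $\bar Q\Theta\hat x$ reproduces the lifted ROM state with no input. The pair $(Qv,-\bar Qv)$ reproduces one state twice with opposite signs, which leaves only the feedforward input.

Steps (5) and (6) become an evaluation at $p$ and a completed square. These two changes only shorten standard estimates. The substantive saving is the removal of (1)--(3). In particular, the identity $\BB=B$, on which the earlier proof depends, is not hidden in ours: it can fail under the hypotheses of Theorem \ref{thm:main}, as the next example shows.

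\section{Set of examples}\label{sec:examples}
Neither example is needed for the proof. All state and input sets are full Euclidean spaces unless stated otherwise.

\subsection{A system that the data do not determine}
Let $b_1,b_2\in\R$ be arbitrary and
\[
A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}1&b_1\\0&b_2\end{bmatrix}.
\]
Start both experiments at $[4\ \ 2]^\top$, sample at times $0$ and $\ln2$, and apply $u=[-3x_1\ \ 0]^\top$ in the first one. Then
\[
\Xz=\begin{bmatrix}4&1\\2&1\end{bmatrix},\qquad \bXz=\begin{bmatrix}4&8\\2&1\end{bmatrix},
\]
with $\Uz=\operatorname{diag}(-3,0)\Xz$, $\Xo=\operatorname{diag}(-2,-1)\Xz$, and $\bXo=A\bXz$. None of these depends on $b_1$ or $b_2$. Taking $Q=\HH=\Xz^{-1}$ and $\bar Q=\bXz^{-1}$ gives $P=\I_2$ and $\BB=\operatorname{diag}(1,0)$. Thus $\BB\ne B$ unless $b_1=b_2=0$.

Conditions \eqref{conditions} hold with $\Theta=[1\ \ 1]^\top$, $\hat A=-1$, $\Xi=[-2\ \ 0]^\top$, and $\hat\kappa=2$. For $\hat B=1$, $\Psi=[1\ \ 0]^\top$, and $\varepsilon=1$, the theorem certifies a first-order ROM with $\alpha=\kappa=\rho=1$. As a direct check, \eqref{interface} yields $\dot e_1=-2e_1$ and $\dot e_2=-e_2-\hat u$, so that
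\[
\LV=-\V+\hat u^2-3e_1^2-(e_2+\hat u)^2.
\]

\subsection{A scalar system}\label{ex:scalar}
Consider $\dot x=x+u$ with
\[
\Xz=[1\ \ 1],\qquad \Uz=[-2\ \ 1],\qquad \Xo=[-1\ \ 2].
\]
These samples lie on one trajectory, since any smooth curve $x(t)$ is generated by $u=\dot x-x$. Take the unforced record starting from $1$, so that $\bXo\bar Q=1$. With $Q=[0\ \ 1]^\top$ we have $F=\BB=1$. Conditions \eqref{conditions} hold for $\HH=[1\ \ 0]^\top$, $P=\Theta=1$, $\hat A=-1$, $\Xi=-2$, and $\hat\kappa=2$, although $Q\ne\HH P$.

Let $\hat B=\Psi=1$. The map \eqref{interface} gives $\dot e=-e$, in agreement with the theorem. The map \eqref{original} gives $\dot e=2e$, which violates \eqref{sf2} at $\hat u=0$ and $e\ne0$. Finally, suppose that $U$ is bounded. At $\hat x=\hat u=0$ and large $x$ we have $\LV=2x(x+u)>0$ for every $u\in U$, so $\V$ is not an SF. Some assumption on $U$ is therefore necessary.

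\section{Conclusion}\label{sec:conclusion}
For exact data and an admissible interface map, the certification theorem of \cite{SNL25} follows from one superposition of recorded samples and one completed square. The proof keeps the original constants and does not reconstruct the plant. It also covers feedback gains without a right inverse, and the input-free case, with no further argument.

\begin{thebibliography}{MWMS25}

\bibitem[DT20]{DT20}
C.~De Persis and P.~Tesi.
Formulas for data-driven control: Stabilization, optimality, and robustness.
\emph{IEEE Transactions on Automatic Control}, 65(3):909--924, 2020.

\bibitem[GP09]{GP09}
A.~Girard and G.~J. Pappas.
Hierarchical control system design using approximate simulation.
\emph{Automatica}, 45(2):566--571, 2009.

\bibitem[KWL20]{KWL20}
V.~Kurtz, P.~M. Wensing, and H.~Lin.
Robust approximate simulation for hierarchical control of linear systems under disturbances.
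arXiv:2003.04136, 2020.

\bibitem[MWMS25]{MWMS25}
J.~Mao, E.~Williams, T.~Mylvaganam, and G.~Scarciotti.
One equation to rule them all -- Part I: Direct data-driven cascade stabilisation.
arXiv:2508.17248, 2025.

\bibitem[SNL25]{SNL25}
B.~Samari, A.~Nejati, and A.~Lavaei.
Model order reduction from data with certification.
arXiv:2502.01094, 2025.

\bibitem[SSJL25]{SSJL25}
B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei.
Data-driven model order reduction of nonlinear systems with noisy data.
arXiv:2507.18131, 2025.

\bibitem[SSJL26]{SSJL26}
B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei.
From noisy data to hierarchical control: A model-order-reduction framework.
arXiv:2603.25057, 2026.

\bibitem[WETC20]{WETC20}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel.
Data informativity: A new perspective on data-driven analysis and control.
\emph{IEEE Transactions on Automatic Control}, 65(11):4753--4768, 2020.

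\bibitem[WRMD05]{WRMD05}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De Moor.
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem[ZA18]{ZA18}
M.~Zamani and M.~Arcak.
Compositional abstraction for networks of control systems: A dissipativity approach.
\emph{IEEE Transactions on Control of Network Systems}, 5(3):1003--1015, 2018.

\end{thebibliography}

\end{document}
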